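\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,breaklinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Why de-bias? A lower bound for all penalties and priors that ignore the variable of interest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

In their discussion of \citet{DBZ2017}, \citet{LS2017} make an appealing suggestion for inference in high-dimensional linear models. Instead of penalising every coefficient and then removing the bias \citep[e.g.][]{ZZ2014,vdG2014,JM2014}, one could leave the coefficients of interest out of the penalty. They justify this for the Lasso when the variables of interest are almost orthogonal to the others, and return to de-biasing when they are not. It is natural to blame the $\ell_1$ norm, and to hope that a non-convex penalty, an undersmoothed one or a well-chosen prior would need neither orthogonality nor de-biasing.

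We show that this hope is unfounded. Suppose that there are $s$ non-zero nuisance coefficients, that the variable of interest has multiple correlation $\rho$ with the other variables, and that the dimension $p$ exceeds a suitable power of the sample size $n$. If a penalty or prior is chosen without looking at the variable of interest, then its profile confidence sets or its posterior cannot, in the worst case, resolve the coefficient of interest on a scale finer than
\[
\rho\sqrt{\frac{s\log p}{n}}.
\]
The penalty or prior may otherwise be arbitrary, and may depend on all the other covariates. The estimator of Lockhart and Samworth attains this bound, and their orthogonality condition turns out to be necessary for every convex penalty. In the same model, de-biasing achieves the rate $n^{-1/2}$ whenever $s\log p=o(n^{1/2})$, so it can be better by a factor of nearly $n^{1/4}$.

The failure of particular procedures is familiar, for instance for single selection \citep{BCH2014}, estimators with the oracle property \citep{LP2008} and common shrinkage priors \citep{Hahn2018,Linero2024}. The closest general result that we know is due to \citet{RR1997}; see also \citet{RBGK2014}. There, likelihood-based methods fail because they ignore known sampling probabilities that cannot be learnt from the data. That argument is unavailable here, since the de-sparsified Lasso is itself a function of the likelihood. The minimax lower bound of \citet{CG2017} applies to de-biased methods too, so it cannot separate the two approaches either.

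\section{Would a better penalty remove the need to de-bias?}

For a negative result it is enough to consider one variable of interest and a very favourable design. Let $G:=\{1\}$, let $\X=(X_G,\X_{-G})\in\R^{n\times p}$, and suppose that
\begin{equation}
\label{Eq:Model}
Y=X_G\beta_G^0+\X_{-G}\beta_{-G}^0+\epsilon,\qquad X_G=\X_{-G}\gamma+(1-\|\gamma\|_2^2)^{1/2}Z,
\end{equation}
where the entries of $\X_{-G}$, $Z$ and $\epsilon$ are independent $N(0,1)$ random variables. The unknown parameters belong to
\[
\mathcal{P}:=\bigl\{(\beta^0,\gamma):\|\beta^0_{-G}\|_0\le s,\ \|\gamma\|_0\le s,\ \|\gamma\|_\infty\le\rho s^{-1/2}\bigr\}.
\]
Limits are taken as $n\to\infty$, and $p\ge n$, $s\in[2,n/\log p]$ and $\rho\in(0,1/2]$ may all depend on $n$. The covariance matrix of a row of $\X$ has eigenvalues in $[1/2,3/2]$, and each row of its inverse has at most $s+1$ non-zero entries. Hence, if $s\log p=o(n^{1/2})$, the de-sparsified Lasso gives confidence intervals for $\beta_G^0$ of length $O_P(n^{-1/2})$ that are asymptotically valid over $\mathcal{P}$ \citep[Section~2]{vdG2014}.

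By a \emph{criterion} we mean a random function of the form
\begin{equation}
\label{Eq:Criterion}
Q(t):=\ell_t(Y-tX_G;\X_{-G}),\qquad t\in\R,
\end{equation}
where each $\ell_t$ is a measurable function with values in $[-\infty,\infty]$, which may depend on $n,p,s$ and $\rho$. The main example is the profile of a penalised least squares objective,
\begin{equation}
\label{Eq:Profile}
Q(t)=\inf_{\beta_{-G}}\Bigl\{\frac1n\|Y-tX_G-\X_{-G}\beta_{-G}\|_2^2+\pen(t,\beta_{-G};\X_{-G})\Bigr\}.
\end{equation}
The penalty need not be convex, continuous or separable, and it may or may not involve $t$. We could also use any other loss function of the residual vector, or minimise in addition over scale and tuning parameters. A second example, up to an additive normalising constant, is minus the logarithm of the marginal posterior density of $\beta_G$, for any prior that does not depend on $X_G$.

Fix $\eta\in(0,1)$. Our first theorem holds under either of the following conditions.
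\begin{description}
\item[\textbf{(A1)}] $n^3\le\rho^4p^{1-\eta}$.
\item[\textbf{(A2)}] $s^2n\le p^{1-\eta}$ and, given $\X_{-G}$, the functions $\ell_t$ take their values in a common set of cardinality at most $\exp(p^{\eta/8})$.
\end{description}
Condition~\textbf{(A1)} asks nothing of the criterion. Condition~\textbf{(A2)} covers criteria that are rounded to $p^{\eta/8}$ binary digits, and for bounded $s$ it allows $p$ to be any power of $n$ with exponent greater than one. The theorems and the proposition below are proved in the Appendix.

\begin{thm}
\label{Thm:Main}
There exists $c=c(\eta)>0$ with the following property. Let $Q$ be any sequence of criteria, assume \textbf{(A1)} or \textbf{(A2)}, and let
\begin{equation}
\label{Eq:tau}
\tau:=c\rho\sqrt{\frac{s\log p}{n}}.
\end{equation}
Then for each $a\in\{1/2,1\}$, there is a sequence of parameters in $\mathcal{P}$ with $|\beta_G^0|=\tau$ for which
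\[
\liminf_{n\to\infty}\Prob\bigl\{Q(-a\beta_G^0)\le Q(a\beta_G^0)\bigr\}\ge\frac12.
\]
\end{thm}

Thus a criterion does no better than a coin toss at ranking the truth above a value that is $2\tau$ away. The data themselves are informative: if $s\log p=o(n^{1/2})$ and $n^{1/2}\tau\to\infty$, then the de-sparsified Lasso finds the sign of $\beta_G^0$ with probability tending to one. The difficulty lies in the form of~\eqref{Eq:Criterion}. The residual vectors $Y-\tau X_G$ and $Y+\tau X_G$ jointly determine $X_G$, from which the confounding can be learnt, but each of them on its own looks like noise. The proof shows that almost all of the joint information is lost when the two vectors are scored separately and the scores are compared.

Call a criterion \emph{unimodal} if, almost surely, there is a point $\hat\beta_G$ such that $Q$ is strictly decreasing on $(-\infty,\hat\beta_G]$ and strictly increasing on $[\hat\beta_G,\infty)$. For a convex penalty, \eqref{Eq:Profile} is convex in $t$, so it is unimodal whenever it is finite and has a unique minimiser.

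\begin{cor}
\label{Cor:Main}
Under the conditions of Theorem~\ref{Thm:Main}, each of the following statements holds along some sequence of parameters in $\mathcal{P}$ with $|\beta_G^0|=\tau$.
\begin{enumerate}[(i)]
\item Let $\hat C:=\{t:Q(t)\le\hat k\}$, where $\hat k$ is any, possibly randomised, function of $(Y,\X)$. If $\inf_{\mathcal{P}}\Prob(\beta_G^0\in\hat C)\ge1-\alpha-o(1)$, then $\hat C$ has diameter at least $2\tau$ with probability at least $1/2-\alpha-o(1)$.
\item If $Q$ is unimodal, then $\Prob\{\sgn(\beta_G^0)(\hat\beta_G-\beta_G^0)\le-\tau/2\}\ge1/2-o(1)$.
\item Suppose that $Q$ is given by~\eqref{Eq:Profile} with a penalty that does not involve $t$, and that $(\hat\beta_G,\hat\beta_{-G})$ attains a finite global minimum of the objective. Then with probability at least $1/2-o(1)$,
\[
Q(-\beta_G^0)\le\min_tQ(t)+\frac1n\|X_G\|_2^2(\hat\beta_G-\beta_G^0)^2.
\]
\end{enumerate}
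\end{cor}

\begin{proof}
For (i), take $a=1$. If $\beta_G^0\in\hat C$ and $Q(-\beta_G^0)\le Q(\beta_G^0)$, then $\hat C$ contains both $\tau$ and $-\tau$. For (ii), take $a=1/2$, and note that $\sgn(\beta_G^0)\hat\beta_G\ge\tau/2$ implies $Q(-\beta_G^0/2)>Q(\beta_G^0/2)$. For (iii), take $a=1$. Since $\beta_G$ is unpenalised, the fitted residual is orthogonal to $X_G$, and evaluating the objective at $(\beta_G^0,\hat\beta_{-G})$ gives
\begin{equation}
\label{Eq:Pythagoras}
Q(\beta_G^0)\le\min_tQ(t)+\frac1n\|X_G\|_2^2(\hat\beta_G-\beta_G^0)^2.
\end{equation}
The claim now follows from Theorem~\ref{Thm:Main}.
\end{proof}

Part (i) applies to penalised likelihood ratio regions and to highest posterior density regions, however they are calibrated; in particular, a bootstrap critical value does not help. Part (ii) says that a convex penalised estimator has median bias of order at least $\tau$. Part (iii) says that if a non-convex penalty were to give an $n^{1/2}$-consistent estimator, then a value $2\tau$ away from the truth would often minimise the criterion to within $O_P(n^{-1})$.

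These bounds are attained by the Lasso with $\beta_G$ unpenalised. The expansion in the next result is essentially that of \citet{LS2017}.

\begin{prop}
\label{Prop:Upper}
Suppose that $s\log p=o(n^{1/2})$, and let $r_n:=n^{-1/2}+\rho\sqrt{s\log p/n}$. Define $Q$ by~\eqref{Eq:Profile} with penalty $\lambda\|\beta_{-G}\|_1$, where $\lambda:=10\sqrt{\log p/n}$. Then $Q$ is unimodal and, uniformly over $\mathcal{P}$,
\[
\hat\beta_G-\beta_G^0=\frac{X_G^T\epsilon}{\|X_G\|_2^2}+O_P\biggl(\rho\sqrt{\frac{s\log p}{n}}+\frac{s\log p}{n}\biggr).
\]
Moreover, for each $\alpha\in(0,1)$ there exists $B>0$ such that, uniformly over $\mathcal{P}$, the set $\{t:Q(t)\le\min Q+Br_n^2\}$ has coverage at least $1-\alpha-o(1)$ and diameter $O_P(r_n)$.
\end{prop}

\begin{cor}
\label{Cor:Iff}
Suppose that $s\log p=o(n^{1/2})$ and $p\ge n^5$. The following are equivalent:
\begin{enumerate}[(a)]
\item $\rho^2s\log p\to0$;
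\item there is a sequence of unimodal criteria such that, along every sequence of parameters in $\mathcal{P}$, we have $n^{1/2}(\hat\beta_G-\beta_G^0)/\omega_n\stackrel{d}{\to}N(0,1)$ for some bounded positive sequence $(\omega_n)$.
\end{enumerate}
\end{cor}

\begin{proof}
Proposition~\ref{Prop:Upper} shows that (a) implies (b), with $\omega_n=1$. If (a) fails, pass to a subsequence along which $\rho^2s\log p$ is bounded away from zero. Then $\rho^{-4}=O(s^2\log^2p)=o(n)$, so \textbf{(A1)} eventually holds with $\eta=1/5$, and $n^{1/2}\tau$ is bounded away from zero. Under (b), the probability in Corollary~\ref{Cor:Main}(ii) would have upper limit less than $1/2$, a contradiction.
\end{proof}

To interpret (a), let $\mathbf{\Theta}:=X_G^T\X_{-G}/\|X_G\|_2^2$. Bernstein's inequality gives
\begin{equation}
\label{Eq:Theta}
\|\mathbf{\Theta}-\gamma^T\|_\infty=O_P\bigl(\sqrt{\log p/n}\bigr).
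\end{equation}
So (a) holds precisely when $\|\mathbf{\Theta}\|_\infty=o_P(s^{-1}\log^{-1/2}p)$ throughout $\mathcal{P}$, and this is the orthogonality condition of Lockhart and Samworth. It arose as a sufficient condition for the Lasso, but no other convex penalty can weaken it, even by a logarithmic factor.

\section{Priors in place of penalties}

Theorem~\ref{Thm:Main} compares a posterior density at two points. This leaves open the possibility that an irregular posterior could still place its mass close to the truth. Our second theorem rules this out. Let $\Pi$ be a prior distribution on $\beta\in\R^p$, which may depend measurably on $\X_{-G}$, and let $\Pi(\cdot\mid Y,\X)$ be the posterior obtained from the likelihood $\exp(-\|Y-\X\beta\|_2^2/2)$. This includes every Bayesian analysis of~\eqref{Eq:Model} in which $\beta$ and $\gamma$ are independent a priori.

\begin{thm}
\label{Thm:Bayes}
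Suppose that $sn\max(s,n^{1/2})\le p^{1-\eta}$. Then for every sequence of such priors, every $K>0$ and every positive sequence $\delta_n=o\bigl(\rho\sqrt{s\log p/n}\bigr)$,
\[
\inf_{(\beta^0,\gamma)\in\mathcal{P}}\E\,\Pi\Bigl(|\beta_G-\beta_G^0|\le\delta_n,\ \frac1n\|\X(\beta-\beta^0)\|_2^2\le K\Bigm|Y,\X\Bigr)\to0.
\]
\end{thm}

The second inequality inside the posterior asks only that the prediction error be bounded, which is much weaker than consistency. For any prior that achieves this over $\mathcal{P}$, there are parameter values at which the posterior gives vanishing mass to the $\delta_n$-neighbourhood of $\beta_G^0$. In particular, no such prior satisfies a Bernstein--von Mises theorem for $\beta_G$ uniformly over $\mathcal{P}$, even when $s=2$, $\rho=1/2$ and $p=n^2$. For fixed $\rho$, the bound has the same order as the $\ell_2$ contraction rate of spike-and-slab priors for the whole vector $\beta$ \citep{CSV2015}, so knowing in advance which coefficient matters brings no improvement in rate.

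Positive results for partially penalised likelihood ratios and for posteriors typically assume that the non-zero coefficients are large \citep{CSV2015,Shi2019}, or that $X_G$ is nearly orthogonal to the other variables \citep{Yang2019}. Our theorems show that some such restriction is unavoidable, unless $X_G$ enters the procedure other than through the residuals. De-biasing uses it in this way, as do the priors of \citet{Hahn2018} and \citet{Linero2024}, which link $\beta$ to $\gamma$. The position is different when the nuisance vector is bounded in $\ell_2$ norm rather than sparse: ridge regression with $\beta_G$ unpenalised is then optimal among linear estimators \citep[see][]{AKK2020}.

Some questions remain open. The exact minimiser of a multimodal criterion is constrained only through Corollary~\ref{Cor:Main}(iii). Tuning by joint minimisation or by a hyperprior is covered, but tuning by cross-validation generally takes us outside~\eqref{Eq:Criterion}. Finally, some lower bound on $p$ is needed, since ordinary least squares succeeds when $p\le n/2$, but we do not claim that the exponents in our conditions are the smallest possible.

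\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $x:=X_G$ and $q:=p-1$, let $u_1,\ldots,u_q$ be the columns of $\X_{-G}$, and let $\|\cdot\|$ denote the Euclidean norm. For a function $h$ on $\R^n$, put
\[
\D h:=\frac1q\sum_{j=1}^qh(u_j)-\int h\,dN_n(0,I).
\]
For a non-random class $\mathcal{H}$ of real functions, let $\mathcal{R}(\mathcal{H}):=\E\sup_{h\in\mathcal{H}}q^{-1}\sum_je_jh(u_j)$, where the $e_j$ are independent random signs. Adding mixtures of its members to $\mathcal{H}$ does not change $\mathcal{R}(\mathcal{H})$. If $0\in\mathcal{H}$, then symmetrisation gives $\E\sup_{h\in\mathcal{H}}|\D h|\le4\mathcal{R}(\mathcal{H})$. We also use the contraction inequality of \citet{Maurer2016}: if $\chi_j:\R^d\to\R$ are $1$-Lipschitz and $(a_1,\ldots,a_q)$ ranges over a subset of $(\R^d)^q$, then
\[
\E\sup\sum_je_j\chi_j(a_j)\le\sqrt2\,\E\sup\sum_{j,k}e_{jk}a_{jk},
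\]
where the $e_{jk}$ are again independent random signs.

Both theorems use the following mixtures. Define $\tau$ by~\eqref{Eq:tau}, where $c\le1/24$ will be chosen later, and note that $\tau\le c\rho$. Since $s\ge2$, there is a unit vector $\zeta\in\R^s$ orthogonal to $\mathbf{1}:=(1,\ldots,1)^T$ with $\|\zeta\|_\infty\le\sqrt{2/s}$. For $|\theta|\le\tau$, let
\[
b=b(\theta):=-\frac{\theta}{\rho\sqrt s}\mathbf{1}+\sqrt{(\tau^2-\theta^2)(\rho^{-2}-1)}\,\zeta .
\]
Then $\|b\|\le\tau/\rho\le c$ and $\|b\|_\infty\le\sqrt3\,\tau/(\rho\sqrt s)$, so
\begin{equation}
\label{Eq:mu}
\|b\|_\infty+\frac{3\tau\rho}{\sqrt s}\le\mu:=3c\sqrt{\frac{\log p}{n}}\le\frac18.
\end{equation}
Given random vectors $U_1,\ldots,U_s$, independent of $(Z,\epsilon)$, set
\begin{equation}
\label{Eq:Mixture}
x=\frac{\rho}{\sqrt s}\sum_{i=1}^sU_i+\sqrt{1-\rho^2}\,Z,\qquad Y=\theta x+\sum_{i=1}^sb_iU_i+\epsilon.
\end{equation}
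Under $P_\theta$ we take $U_i=u_{J_i}$, where $J_1,\ldots,J_s$ are independent and uniform on $\{1,\ldots,q\}$, and independent of everything else. They are distinct with probability at least $1-s^2/q$, which tends to one under the conditions of either theorem. Conditionally on any distinct values, \eqref{Eq:Mixture} is the model~\eqref{Eq:Model} with a parameter in $\mathcal{P}$ for which $\beta_G^0=\theta$.

Under $P_*$ we instead take $U_1,\ldots,U_s$ to be independent $N_n(0,I)$ vectors, independent of $\X_{-G}$. Since $\rho s^{-1/2}\sum_ib_i=-\theta$, the vectors $x$ and $Y$ are then independent, with
\[
x\sim N_n(0,I),\qquad Y\sim N_n(0,vI),\qquad v:=1+\|b\|^2-\theta^2=1+\tau^2(\rho^{-2}-1)\in[1,2].
\]
Thus the law of $(Y,\X)$ under $P_*$ does not depend on $\theta$.

Giving $\beta^0_{-G}$ and $\gamma$ a common random support is a device of \citet{CG2017}, but our mixtures need not be close in total variation. We pass from $P_\theta$ to $P_*$ by Lindeberg's method, replacing one $U_i$ at a time, and show that the relevant statistics barely change in expectation. The first lemma does this for products of functions of two residual vectors.

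\begin{lem}
\label{Lem:Product}
Let $|m|\le\mu$ and $0<\Delta\le\mu$, where $\mu\le1/8$. Let $\xi\sim N_n(0,I/2)$ and $Z'\sim N_n(0,I)$ be independent, and for measurable $f,g:\R^n\to[-1,1]$ define
\[
h_{f,g}(u):=\E\bigl\{f\bigl(\xi+mu-\Delta(u+Z')\bigr)\,g\bigl(\xi+mu+\Delta(u+Z')\bigr)\bigr\}.
\]
Then $\sup_{f,g}|\D h_{f,g}|$ is bounded by a measurable function of $\X_{-G}$ whose expectation is at most $C\sqrt{n/q}\,e^{13n\mu^2}$, where $C$ is a universal constant.
\end{lem}

\begin{proof}
Write $\xi=\xi_1+\xi_2$, where $\xi_1$ and $\xi_2$ are independent with the $N_n(0,I/4)$ density $\phi$. For $w\in\R^n$, the functions $F:=f(w+\cdot)\phi^{1/2}$ and $H:=g(w+\cdot)\phi^{1/2}$ have $L_2$ norm at most one. Since $\phi(y)=e^{2\|V\|^2}\{\phi(y-V)\phi(y+V)\}^{1/2}$ for all $y,V\in\R^n$, Plancherel's theorem gives
\begin{align*}
\E\{f(w+\xi_2-V)g(w+\xi_2+V)\}&=e^{2\|V\|^2}\int F(y-V)H(y+V)\,dy\\
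&=e^{2\|V\|^2}\int e^{\mathrm{i}\omega^TV}\,\nu_w(d\omega),
\end{align*}
where the complex measure $\nu_w$ does not depend on $V$ and, by Cauchy--Schwarz, has total variation at most one. Put $\kappa:=1-4\Delta^2\ge15/16$. For $V=\Delta(u+Z')$, a Gaussian integral yields
\[
\E e^{2\|V\|^2+\mathrm{i}\omega^TV}=\kappa^{-n/2}\exp\biggl(\frac{2\Delta^2\|u\|^2+\mathrm{i}\Delta\omega^Tu-\Delta^2\|\omega\|^2/2}{\kappa}\biggr).
\]
We integrate over $w=\xi_1+mu$ and rescale $\omega$ by $\Delta/\kappa$. With $W_w(u):=\kappa^{-n/2}\phi(w-mu)e^{2\Delta^2\|u\|^2/\kappa}$, this gives
\begin{equation}
\label{Eq:Symbol}
\sup_{f,g}|\D h_{f,g}|\le\int\sup_{\omega\in\R^n}e^{-\kappa\|\omega\|^2/2}\bigl|\D\bigl(W_we^{\mathrm{i}\omega^T\cdot}\bigr)\bigr|\,dw .
\end{equation}

Fix $w$, and let $U\sim N_n(0,I)$. Both $W_w(u_j)\{\cos(\omega^Tu_j)-1\}$ and $W_w(u_j)\sin(\omega^Tu_j)$ are $1$-Lipschitz functions of $W_w(u_j)\omega^Tu_j$, and they vanish at $\omega=0$. Symmetrisation and contraction therefore show that, for $R\ge1$,
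\[
\E\sup_{\|\omega\|\le R}\bigl|\D\bigl(W_we^{\mathrm{i}\omega^T\cdot}\bigr)\bigr|\le\frac{CR}{\sqrt q}\bigl[\E\{W_w(U)^2(1+\|U\|^2)\}\bigr]^{1/2}.
\]
Sum over the shells $R-1\le\|\omega\|\le R$ for $R=1,2,\ldots$, and apply Cauchy--Schwarz in $w$. The expectation of the right-hand side of~\eqref{Eq:Symbol} is then at most
\[
\frac{C}{\sqrt q}\biggl[\E\biggl\{(1+\|U\|^2)\int\frac{W_w(U)^2}{\phi(w)}\,dw\biggr\}\biggr]^{1/2}.
\]
The inner integral equals $\kappa^{-n}\exp\{(4m^2+4\Delta^2/\kappa)\|U\|^2\}$, which is at most $e^{8n\mu^2+9\mu^2\|U\|^2}$. Finally, since $9\mu^2\le1/4$, we have $\E\{(1+\|U\|^2)e^{9\mu^2\|U\|^2}\}\le3ne^{18n\mu^2}$.
\end{proof}

The second lemma passes from products to comparisons. Controlling a two-party computation through product functions is the discrepancy method of communication complexity \citep[e.g.][]{KN1997}, and splitting a comparison at the first differing binary digit is classical.

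\begin{lem}
\label{Lem:Compare}
Let $P$ and $P'$ be distributions of a pair $(y,y')\in\R^n\times\R^n$, and suppose that the expectations of $f(y)g(y')$ under $P$ and $P'$ differ by at most $D$ for all measurable $f,g:\R^n\to[-1,1]$. Let $\ell,\ell':\R^n\to[-\infty,\infty]$ be measurable, let $E:=\{\ell(y)<\ell'(y')\}$, and let $L\in\mathbb{N}$.
\begin{enumerate}[(i)]
\item If $\ell$ and $\ell'$ together take at most $2^L$ values, then $|P(E)-P'(E)|\le LD$.
\item Suppose that under $P'$ the pairs $(y_k,y'_k)$, $k=1,\ldots,n$, are independent copies of a centred Gaussian pair with correlation $r\in[0,1)$. Then
\[
|P(E)-P'(E)|\le(L+1)D+2^{-(L-1)(1-r)/(1+r)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Call an event \emph{diagonal} if it is a finite union $\bigcup_kA_k\times B_k$ in which the $A_k$ are disjoint and the $B_k$ are disjoint. Its indicator is the average over random signs of $\{\sum_ke_k\mathbf{1}_{A_k}(y)\}\{\sum_ke_k\mathbf{1}_{B_k}(y')\}$, so its probabilities under $P$ and $P'$ differ by at most $D$.

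For (i), label the values in increasing order by binary strings of length $L$. According to the first digit in which the labels of $\ell(y)$ and $\ell'(y')$ differ, $E$ is a disjoint union of $L$ diagonal events.

For (ii), let $\pi$ be the average of the laws of $\ell(y)$ and $\ell'(y')$ under $P'$, and let $M:=2^{L-1}$. Cut $[-\infty,\infty]$ at the $k/M$-quantiles of $\pi$ for $k=1,\ldots,M-1$, making each cut point a cell of its own. There are fewer than $2^L$ cells, and every cell $I$ that is not a singleton has $\pi(I)\le1/M$. Let $E_1$ be the event that $\ell(y)$ lies in a lower cell than $\ell'(y')$, and let $E_2$ be the event that they lie in the same non-singleton cell. Then $E_1\subseteq E\subseteq E_1\cup E_2$. Part (i) applies to $E_1$, and $E_2$ is diagonal, so
\[
|P(E)-P'(E)|\le(L+1)D+P'(E_2).
\]
Gaussian hypercontractivity \citep{Nelson1973} implies that $P'(y\in A,y'\in B)\le\{P'(y\in A)P'(y'\in B)\}^{1/(1+r)}$ for all measurable $A$ and $B$. Summing over the non-singleton cells, we obtain $P'(E_2)\le\sum_I\pi(I)^{2/(1+r)}\le M^{-(1-r)/(1+r)}$.
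\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Choose $c\le1/24$ so that $117c^2\le\eta/8$; then $e^{13n\mu^2}\le p^{\eta/8}$. Let $\theta\in\{-\tau,\tau\}$ and $t:=a\tau$, and write $y_\pm:=Y\mp tx$. By~\eqref{Eq:Mixture},
\[
y_\pm=\epsilon+(\theta\mp t)\sqrt{1-\rho^2}\,Z+\sum_{i=1}^s(m_i\mp\Delta)U_i,
\]
where $m_i:=b_i+\theta\rho/\sqrt s$ and $\Delta:=t\rho/\sqrt s$ are at most $\mu$ in absolute value, by~\eqref{Eq:mu}. For all real $d_+$ and $d_-$,
\begin{align*}
(d_++d_-)^2&+(1-\rho^2)\{\theta(d_++d_-)+t(d_--d_+)\}^2\\
&\ge(1-\theta^2)(d_++d_-)^2+\tfrac12(1-\rho^2)t^2(d_--d_+)^2\\
&\ge\tfrac12(d_++d_-)^2+\Delta^2(d_--d_+)^2.
\end{align*}
Hence the contribution of $(\epsilon,Z)$ to $(y_+,y_-)$ has the same distribution as $(\xi-\Delta Z',\xi+\Delta Z')$ plus an independent Gaussian pair, with $\xi$ and $Z'$ as in Lemma~\ref{Lem:Product}.

Condition on $\X_{-G}$, and replace $U_1,\ldots,U_s$ one at a time by independent Gaussian vectors. At step $i$, condition also on the $U_l$ with $l\ne i$ and on the additional Gaussian pair. These merely translate the arguments of $f$ and $g$, so the expectation of $f(y_+)g(y_-)$ changes by at most the supremum in Lemma~\ref{Lem:Product} with $m=m_i$. Thus the conditional laws of $(y_+,y_-)$ under $P_\theta$ and $P_*$, given $\X_{-G}$, satisfy the hypothesis of Lemma~\ref{Lem:Compare} with some $D=D(\X_{-G})$ for which
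\[
\E D\le Cs\sqrt{n/p}\;p^{\eta/8}.
\]
Given $\X_{-G}$, the value $Q(t)$ is a function of $y_+$ and the value $Q(-t)$ is a function of $y_-$. We may therefore apply that lemma to each of the events $\{Q(t)<Q(-t)\}$ and $\{Q(-t)<Q(t)\}$.

Under \textbf{(A2)}, use part (i) with $L:=\lceil2p^{\eta/8}\rceil$, so that $L\,\E D=O(p^{-\eta/4})$. Under \textbf{(A1)}, use part (ii) with $L:=1+\lceil\tau^{-2}\log p\rceil$. Here $r=(v-t^2)/(v+t^2)$, so $(1-r)/(1+r)=t^2/v\ge\tau^2/8$, and the last term of the bound is at most $2^{-(\log p)/8}$. Moreover, $L=O\{n/(\rho^2s)\}$, so
\[
(L+1)\,\E D=O\bigl(n^{3/2}\rho^{-2}p^{-1/2+\eta/8}\bigr)=O(p^{-3\eta/8}).
\]
In both cases, averaging over $\X_{-G}$ gives
\[
P_\tau\{Q(t)<Q(-t)\}+P_{-\tau}\{Q(-t)<Q(t)\}\le P_*\{Q(t)\ne Q(-t)\}+o(1)\le1+o(1).
\]
One of the two terms on the left is therefore at most $1/2+o(1)$. The same is then true conditionally on some distinct values of $J_1,\ldots,J_s$, and these specify the required element of $\mathcal{P}$.
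\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Upper}]
The criterion is finite and convex. Projecting orthogonally to $x$ reduces the problem for $\beta_{-G}$ to an ordinary Lasso whose design, given $x$, has a density on $\R^{(n-1)\times q}$. Its solution is almost surely unique \citep{Tib2013}, so $Q$ is unimodal.

With probability tending to one, uniformly over $\mathcal{P}$, we have $\|\X^T\epsilon\|_\infty/n\le\lambda/4$ and, by Theorem~1 of \citet{RWY2010},
\begin{equation}
\label{Eq:RE}
n^{-1/2}\|\X d\|\ge\|d\|/6-9\sqrt{\log p/n}\,\|d\|_1\quad\text{for all }d\in\R^p.
\end{equation}
We work on this event. Let $S$ be the union of $G$ and the support of $\beta^0$. Suppose that the objective at $\beta^0+d$ exceeds that at $\beta^0$ by at most $Br_n^2$. Expanding the square gives
\[
\frac1n\|\X d\|^2+\frac\lambda2\|d\|_1\le2\lambda\|d_S\|_1+Br_n^2.
\]
If $\lambda\|d_S\|_1\le Br_n^2$, then $\|d\|_1\le6Br_n^2/\lambda=O(s\lambda)$. Otherwise $\|d\|_1\le6\sqrt{s+1}\,\|d\|$ and $\|\X d\|^2/n\le3\lambda\sqrt{s+1}\,\|d\|$, so~\eqref{Eq:RE} gives $\|d\|=O(\sqrt s\lambda)$ and again $\|d\|_1=O(s\lambda)$.

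In particular, $\|\hat\beta-\beta^0\|_1=O(s\lambda)$. The expansion now follows from~\eqref{Eq:Theta} and the identity $\hat\beta_G-\beta_G^0=x^T\epsilon/\|x\|^2-\mathbf{\Theta}(\hat\beta_{-G}-\beta_{-G}^0)$. Hence $\hat\beta_G-\beta_G^0=O_P(r_n)$, and~\eqref{Eq:Pythagoras} gives the coverage claim for large $B$.

Finally, let $Q(t)\le\min Q+Br_n^2$, and let $\beta=(t,\beta_{-G})$ attain the infimum in~\eqref{Eq:Profile}. The KKT conditions at $\hat\beta$ give $\|\X(\beta-\hat\beta)\|^2/n\le Br_n^2$, while the argument above gives $\|\beta-\hat\beta\|_1=O(s\lambda)$. By~\eqref{Eq:RE}, $|t-\hat\beta_G|=O(r_n+s\log p/n)=O(r_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Bayes}]
In this proof, $C$ and $C_0$ denote constants depending only on $K$. Put $K_1:=K^{1/2}+1$ and
\[
\mathcal{T}:=[-2\tau,2\tau]\times\{z\in\R^n:\|z\|\le K_1\sqrt n\}.
\]
Let $\nu(\cdot\mid Y,x)$ be the posterior distribution of $(t,z):=(\beta_G,\X_{-G}\beta_{-G})$, conditioned on $\mathcal{T}$. For a non-random interval $A$, let $S_A:=\nu(t\in A\mid Y,x)$. If $\mathcal{T}$ has prior probability zero, set $S_A:=0$; such values of $\X_{-G}$ contribute nothing below. We claim that, for a suitable $c=c(\eta,K)$,
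\begin{equation}
\label{Eq:Claim}
\sup_{|\theta|\le\tau}\sup_A|\E_\theta S_A-\E_*S_A|\to0.
\end{equation}

\emph{One replacement.} Consider step $i$ of the passage from $P_\theta$ to $P_*$. Write $u:=U_i$, which is either $u_{J_i}$ or an independent Gaussian vector; the bounds below hold in both cases. Let $(Y^\circ,x^\circ)$ be given by~\eqref{Eq:Mixture} with $U_i$ set to zero. Given $\X_{-G}$, this pair is independent of $u$ and has the same law in the two cases. We have
\[
Y-tx=Y^\circ-tx^\circ+m(t)u,\qquad m(t):=b_i+(\theta-t)\rho/\sqrt s,
\]
and $|m(t)|\le\mu$ for $|t|\le2\tau$, by~\eqref{Eq:mu}. Thus $\nu_u:=\nu(\cdot\mid Y,x)$ has density proportional to $e^{\psi_{t,z}(u)}$ with respect to $\nu^\circ:=\nu(\cdot\mid Y^\circ,x^\circ)$, where
\[
\psi_{t,z}(u):=-m(t)(Y^\circ-tx^\circ-z)^Tu-\tfrac12m(t)^2\|u\|^2.
\]

Let $\Omega_0:=\{\max(\|Y^\circ\|,\|x^\circ\|)\le5\sqrt n\}$, and let
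\[
\Omega_1:=\Omega_0\cap\{\|u\|\le3\sqrt n\}\cap\bigl\{\max(|u^TY^\circ|,|u^Tx^\circ|,|u^T\epsilon|)\le10\sqrt{n\log p}\bigr\}.
\]
If we condition on distinct values of $J_1,\ldots,J_s$ but not on $\X_{-G}$, then $U_1,\ldots,U_s$ are independent $N_n(0,I)$ vectors. Gaussian tail bounds therefore give $\Prob(\Omega_1^c)\le Cs^2/p$.

Let $\mathcal{E}$ be the event that every $n\times n$ submatrix of $\X_{-G}$ has operator norm at most $4\sqrt{n\log p}$. The norm of one such matrix exceeds $2\sqrt n+h$ with probability at most $e^{-h^2/2}$, so $\Prob(\mathcal{E}^c)\le p^{-n}$. On $\mathcal{E}$, for every $z$, fewer than $n$ columns satisfy $|z^Tu_j|>4\|z\|\sqrt{\log p}$. Define
\[
\mathcal{B}(u):=\bigl\{(t,z)\in\mathcal{T}:|z^Tu|>4K_1\sqrt{n\log p}\bigr\}.
\]
Then, on $\mathcal{E}$ and for both choices of $u$,
\begin{equation}
\label{Eq:Bad}
\Prob\{(t,z)\in\mathcal{B}(u)\mid\X_{-G}\}\le n/q\quad\text{for every fixed }(t,z)\in\mathcal{T}.
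\end{equation}

\emph{Truncation.} We can choose $C_0$ so that, with $T:=C_0c\log p$, the following hold on $\Omega_1$:
\begin{equation}
\label{Eq:T}
\sup_{(t,z)\in\mathcal{T}\setminus\mathcal{B}(u)}|\psi_{t,z}(u)|\le T,\qquad\sup_{|m|\le\mu}\bigl(mu^T\epsilon+\tfrac12m^2\|u\|^2\bigr)\le T.
\end{equation}
Fix $c\le1/24$ so small that $e^{2T}\le p^{\eta/4}$. Let $\tilde\psi:=\max\{-T,\min(\psi,T)\}$, let $\tilde\nu_u$ have density proportional to $e^{\tilde\psi_{t,z}(u)}$ with respect to $\nu^\circ$, and put $\tilde S(u):=\tilde\nu_u(t\in A)$. On $\Omega_1$, the restrictions of $\nu_u$ and $\tilde\nu_u$ to the complement of $\mathcal{B}(u)$ are proportional, so
\begin{equation}
\label{Eq:Trunc}
|S_A-\tilde S(u)|\le\nu_u\{\mathcal{B}(u)\}+\tilde\nu_u\{\mathcal{B}(u)\}\le\nu_u\{\mathcal{B}(u)\}+e^{2T}\nu^\circ\{\mathcal{B}(u)\}.
\end{equation}
Since $\nu^\circ$ and $u$ are independent given $\X_{-G}$, \eqref{Eq:Bad} shows that $\E[\nu^\circ\{\mathcal{B}(u)\}\mathbf{1}_{\mathcal{E}}]\le n/q$.

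The term $\nu_u\{\mathcal{B}(u)\}$ needs more care, because $x$ may reveal $u$. Partition $[-2\tau,2\tau]$ into at most $2\mu n+1\le C\sqrt{n\log p}$ intervals $I$, on each of which $m(t)$ is within $1/n$ of a constant $m_I\in[-\mu,\mu]$. Discard those for which $\mathcal{T}\cap\{t\in I\}$ has prior probability zero, and let $\nu^I$ denote $\nu$ conditioned on $t\in I$. On $\Omega_1$, for $(t,z)\in\mathcal{T}$ with $t\in I$, the log-likelihoods based on $(Y,x)$ and on $(Y^\circ+m_Iu,x^\circ)$ differ by at most
\[
|m(t)-m_I|\,\|u\|\bigl(\|Y^\circ-tx^\circ-z\|+\mu\|u\|\bigr)\le C.
\]
Hence, on $\Omega_1$,
\[
\nu_u\{\mathcal{B}(u)\}\le\max_I\nu^I\{\mathcal{B}(u)\mid Y,x\}\le C\sum_I\nu^I\{\mathcal{B}(u)\mid Y^\circ+m_Iu,x^\circ\}.
\]
Condition on everything except $\epsilon$, and absorb $m_Iu$ into $\epsilon$. The ratio of the $N_n(0,I)$ density at $\epsilon$ to that at $\epsilon+m_Iu$ is at most $e^T$ on $\Omega_1$, by~\eqref{Eq:T}. Using~\eqref{Eq:Bad} again, we find that
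\[
\E\bigl[\nu^I\{\mathcal{B}(u)\mid Y^\circ+m_Iu,x^\circ\}\mathbf{1}_{\Omega_1\cap\mathcal{E}}\bigr]\le e^T\,\E\bigl[\nu^I\{\mathcal{B}(u)\mid Y^\circ,x^\circ\}\mathbf{1}_{\mathcal{E}}\bigr]\le e^Tn/q.
\]
Together with~\eqref{Eq:Trunc}, this yields
\begin{equation}
\label{Eq:Trunc2}
\E|S_A-\tilde S(u)|\le Ce^{2T}\frac{n^{3/2}\sqrt{\log p}}{p}+\frac{Cs^2}{p}.
\end{equation}

\emph{Comparison of the truncated statistics.} On $\Omega_0$, every function $\psi_{t,z}$ with $(t,z)\in\mathcal{T}$ belongs to the non-random class
\[
\mathcal{L}:=\bigl\{u\mapsto w^Tu-d\|u\|^2:\|w\|\le C\mu\sqrt n,\ 0\le d\le\mu^2\bigr\},
\]
and Cauchy--Schwarz gives $\mathcal{R}(\mathcal{L})\le C\mu n/\sqrt q\le C\sqrt{n\log p/p}$. Let $\mathcal{F}$ consist of all mixtures of the zero function and the functions $e^{\tilde\psi}$ with $\psi\in\mathcal{L}$. By contraction, $\mathcal{R}(\mathcal{F})\le Ce^T\mathcal{R}(\mathcal{L})$. On $\Omega_0$, the function $\tilde S$ belongs to
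\[
\mathcal{H}:=\{F_1/F_2:F_1,F_2\in\mathcal{F},\ F_1\le F_2,\ F_2\ge e^{-T}\},
\]
a class that contains zero and depends on neither $\X_{-G}$ nor the prior. The map $(a_1,a_2)\mapsto a_1/a_2$ is $\sqrt2e^T$-Lipschitz on the convex set $\{0\le a_1\le a_2,\ a_2\ge e^{-T}\}$, and extends to $\R^2$ with the same constant. A second contraction therefore gives
\begin{equation}
\label{Eq:ULLN}
\E\sup_{h\in\mathcal{H}}|\D h|\le Ce^{2T}\sqrt{\frac{n\log p}{p}}.
\end{equation}
Given $(\X_{-G},Y^\circ,x^\circ)$, the expectations of $\tilde S(u)$ for the two choices of $u$ differ by $\D\tilde S$. Combining~\eqref{Eq:Trunc2} and~\eqref{Eq:ULLN} with the bound on $\Prob(\Omega_0^c)$, and summing over the $s$ replacements, we obtain
\[
|\E_\theta S_A-\E_*S_A|\le Cp^{\eta/4}\sqrt{\log p}\,\biggl(\sqrt{\frac{s^2n}{p}}+\frac{sn^{3/2}}{p}\biggr)+\frac{Cs^3}{p}\to0.
\]
This proves~\eqref{Eq:Claim}.

\emph{Conclusion.} Fix an integer $N\ge2$, let $-\tau=\theta_1<\cdots<\theta_N=\tau$ be equally spaced, and let $A_k:=[\theta_k-\delta_n,\theta_k+\delta_n]$. For large $n$ these are disjoint subsets of $[-2\tau,2\tau]$, so $\sum_kS_{A_k}\le1$. By~\eqref{Eq:Claim},
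\[
\min_k\E_{\theta_k}S_{A_k}\le1/N+o(1).
\]
Under $P_{\theta_k}$, with probability tending to one, $\|x\|\le2\sqrt n$ and $\|\X_{-G}\beta_{-G}^0\|\le2c\sqrt n$. The two inequalities in the statement of the theorem then imply that $\beta_G\in A_k$ and $\|\X_{-G}\beta_{-G}\|\le K_1\sqrt n$, so their posterior probability is at most $S_{A_k}$. Conditioning on suitable distinct values of $J_1,\ldots,J_s$ shows that the infimum in the theorem is at most $1/N+o(1)$. Since $N$ was arbitrary, the result follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem[{Armstrong, Koles\'ar and Kwon(2020)}]{AKK2020}Armstrong, T. B., Koles\'ar, M. and Kwon, S. (2020) Bias-aware inference in regularized regression models.
\newblock arXiv:2012.14823.
\bibitem[{Belloni, Chernozhukov and Hansen(2014)}]{BCH2014}Belloni, A., Chernozhukov, V. and Hansen, C. (2014) Inference on treatment effects after selection among high-dimensional controls.
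\newblock \emph{Rev. Econ. Stud.}, \textbf{81}, 608--650.
\bibitem[{Cai and Guo(2017)}]{CG2017}Cai, T. T. and Guo, Z. (2017) Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity.
\newblock \emph{Ann. Statist.}, \textbf{45}, 615--646.
\bibitem[{Castillo, Schmidt-Hieber and van der Vaart(2015)}]{CSV2015}Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015) Bayesian linear regression with sparse priors.
\newblock \emph{Ann. Statist.}, \textbf{43}, 1986--2018.
\bibitem[{Dezeure, B\"uhlmann and Zhang(2017)}]{DBZ2017}Dezeure, R., B\"uhlmann, P. and Zhang, C.-H. (2017) High-dimensional simultaneous inference with the bootstrap.
\newblock \emph{TEST}, \textbf{26}, 685--719.
\bibitem[{Hahn et al.(2018)}]{Hahn2018}Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018) Regularization and confounding in linear regression for treatment effect estimation.
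\newblock \emph{Bayesian Anal.}, \textbf{13}, 163--182.
\bibitem[{Javanmard and Montanari(2014)}]{JM2014}Javanmard, A. and Montanari, A. (2014) Confidence intervals and hypothesis testing for high-dimensional regression.
\newblock \emph{J. Machine Learning Res.}, \textbf{15}, 2869--2909.
\bibitem[{Kushilevitz and Nisan(1997)}]{KN1997}Kushilevitz, E. and Nisan, N. (1997) \emph{Communication Complexity}.
\newblock Cambridge University Press.
\bibitem[{Leeb and P\"otscher(2008)}]{LP2008}Leeb, H. and P\"otscher, B. M. (2008) Sparse estimators and the oracle property, or the return of Hodges' estimator.
\newblock \emph{J. Econometrics}, \textbf{142}, 201--211.
\bibitem[{Linero(2024)}]{Linero2024}Linero, A. R. (2024) In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior.
\newblock \emph{J. Amer. Statist. Assoc.}, \textbf{119}, 2785--2798.
\bibitem[{Lockhart and Samworth(2017)}]{LS2017}Lockhart, R. A. and Samworth, R. J. (2017) Comments on: High-dimensional simultaneous inference with the bootstrap.
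\newblock arXiv:1703.10143.
\bibitem[{Maurer(2016)}]{Maurer2016}Maurer, A. (2016) A vector-contraction inequality for Rademacher complexities.
\newblock In \emph{Algorithmic Learning Theory}, 3--17. Springer.
\bibitem[{Nelson(1973)}]{Nelson1973}Nelson, E. (1973) The free Markoff field.
\newblock \emph{J. Funct. Anal.}, \textbf{12}, 211--227.
\bibitem[{Raskutti, Wainwright and Yu(2010)}]{RWY2010}Raskutti, G., Wainwright, M. J. and Yu, B. (2010) Restricted eigenvalue properties for correlated Gaussian designs.
\newblock \emph{J. Machine Learning Res.}, \textbf{11}, 2241--2259.
\bibitem[{Ritov et al.(2014)}]{RBGK2014}Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014) The Bayesian analysis of complex, high-dimensional models: can it be CODA?
\newblock \emph{Statist. Sci.}, \textbf{29}, 619--639.
\bibitem[{Robins and Ritov(1997)}]{RR1997}Robins, J. M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models.
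\newblock \emph{Statist. Med.}, \textbf{16}, 285--319.
\bibitem[{Shi et al.(2019)}]{Shi2019}Shi, C., Song, R., Chen, Z. and Li, R. (2019) Linear hypothesis testing for high dimensional generalized linear models.
\newblock \emph{Ann. Statist.}, \textbf{47}, 2671--2703.
\bibitem[{Tibshirani(2013)}]{Tib2013}Tibshirani, R. J. (2013) The lasso problem and uniqueness.
\newblock \emph{Electron. J. Statist.}, \textbf{7}, 1456--1490.
\bibitem[{van de Geer et al.(2014)}]{vdG2014}van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014) On asymptotically optimal confidence regions and tests for high-dimensional models.
\newblock \emph{Ann. Statist.}, \textbf{42}, 1166--1202.
\bibitem[{Yang(2019)}]{Yang2019}Yang, D. (2019) Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression.
\newblock \emph{Electron. J. Statist.}, \textbf{13}, 3082--3094.
\bibitem[{Zhang and Zhang(2014)}]{ZZ2014}Zhang, C.-H. and Zhang, S. S. (2014) Confidence intervals for low dimensional parameters in high dimensional linear models.
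\newblock \emph{J. Roy. Statist. Soc., Ser. B}, \textbf{76}, 217--242.
\end{thebibliography}
\end{document}
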